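# Nowhere Differentiable Policy Objectives for Controlled Hawkes Jump-Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the policy gradient of a controlled Hawkes jump-diffusion is guaranteed to exist. The policy gradient theorem of Bielecki, Mastrolia and Yan assumes that the cost-to-go is smooth. We show that this assumption cannot be replaced by smoothness of the coefficients and the actor, even on a finite horizon with a subcritical exponential kernel.

Let $\theta_T$ be the critical exponential moment of the event count, and $\Lambda$ the Lipschitz constant of the closed-loop jump map. For smooth data, we prove that the objective is $C^r$ whenever $r\log\Lambda<\theta_T$, and that this threshold is optimal for every bounded kernel and every horizon. We then construct a scalar linear-quadratic problem whose objective is nowhere differentiable, and compute its Hölder exponent at every point. The actor can be a quadratic polynomial, or a single ReLU neuron with weights in an open set. Uniformly elliptic noise always restores smoothness for smooth data. However, a small volatility or time step leaves polynomially many local minima, and continuous descent makes vanishing progress. The construction applies to the exponential, Erlang and power-law kernels used to test Hawkes CT-DDPG.

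## 1 Introduction

A defender who responds to each security incident applies the same feedback rule once per event. So does a dealer who adjusts an inventory at each trade. If the rule overcorrects, a small change in its parameters is amplified at every event. For Poisson arrivals this is harmless on a finite horizon, because $n$ events are factorially unlikely while the amplification is only exponential. In a self-exciting system, a cascade of $n$ events is only exponentially unlikely. Cascades that contribute almost nothing to the expected cost can then dominate its derivative. The aim of this study is to find when this happens and what it implies for gradient-based learning.

### 1.1 Policy gradients: diffusions, Hawkes processes, and fractal landscapes

Cheng, Guo and Zhang [2] developed deterministic policy gradients for diffusions, together with the algorithm CT-DDPG. Bielecki, Mastrolia and Yan [1] extended the method to Hawkes jump-diffusions. Their Bellman equation, martingale characterization and gradient formula [1, Theorems 4.2, 4.5 and 4.7] assume smoothness and polynomial growth of the cost-to-go or of the advantage rate. These are conditions on the solution, and they are not derived from the coefficients.

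The results we know that start from the coefficients concern continuity. Khabou and Talbi [10] prove stability in the kernel when the jump rate is bounded or the jump size is independent of the state. Li, Wang and Xi [12] allow an unbounded rate and state-dependent jumps together, and prove continuity of the optimal value for an exponential kernel. Their Example 3.2 compares the Hawkes process with a pure birth process to show that multiplicative jumps can destroy moments of the state. We use the same geometric tail, but in our main example the state is bounded.

Competition between geometric weights and geometric expansion is the classical source of Weierstrass functions [6, 9]. Wang, Herbert and Gao [14] brought this mechanism to reinforcement learning. For discounted problems in discrete time with an infinite horizon, they obtain a Hölder bound governed by the ratio of the discount rate to a Lyapunov exponent, with examples and numerical evidence of fractal objectives. On a finite horizon, Hairer, Hutzenthaler and Jentzen [5] found a loss of regularity for diffusions whose coefficients have unbounded derivatives. Here the horizon is finite and the coefficients have bounded derivatives. The loss of regularity disappears when the self-excitation is removed.

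### 1.2 Loss of regularity: the big picture

Consider the problem
$$
dX_t=a_t\,dN_t,\qquad X_0=1,\qquad a_t=3X_{t-}-4\zeta X_{t-}^2,\qquad J(\zeta)=\mathbb E[X_T^2],
$$
with $\zeta$ in a compact subinterval of $(0,1)$. If $N$ is a Poisson process with a small rate, $J$ is smooth and strongly convex. If $N$ is a Hawkes process with the same mean count, and with any of the three kernels and horizons tested in [1], then $J$ is differentiable at no point.

Our positive results come from splitting the objective according to the number $n$ of events. The $n$th term has size about $e^{-\theta_Tn}$, and each derivative costs a factor of about $\Lambda^n$. An interpolation argument gives the exact threshold even when the intensity depends on the state and the action (Theorem 3.2).

The negative results require us to rule out cancellation between these terms, whose weights are not explicit. We use the positivity of the quadratic cost. For a dense set of parameters, the state lands exactly on zero and all later costs vanish. Nearby parameters miss zero and pay for the long cascades. This creates wells in every parameter interval (Theorem 4.3), deep enough to survive noise and time discretization (Theorem 4.6).

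Section 2 presents the model and the critical exponent. Section 3 proves the regularity theorem and its optimality. Section 4 treats the linear-quadratic problem, and Section 5 evaluates the threshold for the three kernels.

## 2 Mathematical framework and the critical exponent

We use the model of [1], with state in $\mathbb R^d$, $m$ event types and a compact action set $A$:
$$
dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t+\sum_{i=1}^m\gamma_i(t,X_{t-},a_t)\,dN^i_t,\qquad X_0=x,
$$
$$
\lambda_t=\mu(t,X_{t-},a_t)+\int_{(0,t)}\Phi(t-s,a_t)\,dN_s .
$$
The action is $a_t=\pi^\zeta(t,X_{t-},Z_{t-})$. The parameter $\zeta$ ranges over an open Euclidean ball, and $Z$ consists of the filters $\int_{(0,t]}e^{-\beta k(t-s)}dN_s$ for $k\le K$. The objective is
$$
J(x,\zeta)=\mathbb E\Big[\int_0^Tc(t,X_t,a_t)\,dt+g(X_T)\Big].
$$
A discount factor can be absorbed into $c$ and $g$. We write $|N_t|$ and $|\lambda_t|$ for the sums of the components.

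**Assumption 2.1 (Smooth data).** All data are Borel, and the following bounds are uniform in the variables that are not differentiated.

- **(R1)** The maps $b,\sigma,\gamma_i,\mu,\Phi$ are $C^\infty$ in $(x,a)$, and the actor is $C^\infty$ in $(x,\zeta)$. Each derivative of positive order is bounded.
- **(R2)** The maps $b(\cdot,0,\cdot)$, $\sigma(\cdot,0,\cdot)$, $\gamma_i$, $\mu$ and $\Phi$ are bounded. Moreover, $\mu$ and $\Phi$ are nonnegative.
- **(R3)** The costs are $C^\infty$ in $(x,a)$. For some fixed $q$, they and each of their derivatives are $O((1+|x|)^q)$.

The expansion of the closed-loop jumps is measured in operator norm by
$$
\Lambda:=1\vee\sup_{i,t,x,z,\zeta}\big\|\nabla_x\big[x+\gamma_i(t,x,\pi^\zeta(t,x,z))\big]\big\|.
$$

Let $\phi$ be a bounded Borel function on $[0,T]$ with $\phi(s)\ge\sum_i\Phi_{ij}(s,a)$ for all $j$ and $a$. For an uncontrolled scalar kernel, we take $\phi=\Phi$. Let $\bar N$ be the scalar Hawkes process with kernel $\phi$ and a positive constant baseline $\bar\mu\ge\sup|\mu|$. By thinning, $|N_T|$ is stochastically dominated by $\bar N_T$ under every actor. The **critical exponent** of $\phi$ is
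$$
\theta_T:=\sup\{\vartheta\ge0:\mathbb E\,e^{\vartheta\bar N_T}<\infty\}.
$$

Recall the cluster representation [7]. Immigrants arrive at rate $\bar\mu$, and each point produces children at rate $\phi$ of its age. Let $S_t$ count the points of a cluster within time $t$ of its root, including the root. Then $u(t)=\mathbb Ee^{\vartheta S_t}$ is nondecreasing and satisfies
$$
u(t)=\exp\Big(\vartheta+\int_0^t\phi(s)\big(u(t-s)-1\big)ds\Big),\qquad
\mathbb E\,e^{\vartheta\bar N_T}=\exp\Big(\bar\mu\int_0^T(u(t)-1)\,dt\Big).\tag{2.1}
$$
Truncating the generations shows that $u$ is the increasing limit of the Picard iterates started from $1$. By (2.1), $\theta_T$ does not depend on $\bar\mu$. Moreover, $\theta_T\ge\vartheta$ if $u(T)<\infty$, and $\theta_T\le\vartheta$ if $u(t)=\infty$ for some $t<T$.

**Lemma 2.2.**

*(i) We have $0<-\log(1-e^{-T\sup\phi})\le\theta_T\le-\log(1-e^{-T\inf\phi})$, with $-\log0=\infty$.*

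*(ii) If $\varrho:=\int_0^T\phi\in(0,1)$, then $\theta_T\ge\varrho-1-\log\varrho$.*

*(iii) We have $\limsup_k k^{-1}\log\mathbb P(\bar N_T=k)=-\theta_T$. If $\inf\phi>0$, this is a limit.*

*Proof.* The function $u$ increases with the kernel. For a constant kernel $\kappa$, it solves $u'=\kappa u(u-1)$ and explodes when $e^{-\kappa t}=1-e^{-\vartheta}$. This gives (i). For $\vartheta=\varrho-1-\log\varrho$, all Picard iterates are at most $1/\varrho$, which gives (ii). The first part of (iii) is the Cauchy–Hadamard formula. The second is proved in Appendix A. ∎

## 3 Regularity of the Policy Objective

Assumption 2.1 holds throughout this section. For noninteger $r$, $C^r$ denotes the usual local Hölder class.

### 3.1 The flow along a fixed history

Fix a history $\omega=((t_1,i_1),\dots,(t_n,i_n))$ of event times and types. Let $X^\omega$ solve the closed-loop equation with exactly these events. The filters are then deterministic and independent of $(x,\zeta)$. Thus $X^\omega$ is a finite composition of diffusion flows and smooth jump maps, and it is smooth in $(x,\zeta)$ [11, Section 4.6]. Let $n(s)$ be the number of events of $\omega$ up to time $s$.

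**Lemma 3.1.** *Let $\Lambda_1>\Lambda$, $j\ge1$ and $p\ge2$. There is a constant $C$, independent of $\omega,n,s,x,\zeta$, such that*
$$
\|X_s^\omega\|_{L^p}\le C(1+|x|+n),\qquad \|D^j_{x,\zeta}X^\omega_s\|_{L^p}\le C\Lambda_1^{jn(s)} .
$$
*The same bounds hold for left limits.*

*Proof.* The jumps have total size $O(n)$, so the first bound follows from the Burkholder–Davis–Gundy and Gronwall inequalities.

We prove the second by induction on $j$, for all $p$ at once. Let $Y$ be a partial derivative of order $j$. Between events, $Y$ solves a linear stochastic differential equation with bounded coefficients and forcing terms. At an event, $Y$ is multiplied by a matrix of norm at most $\Lambda$, and a forcing term is added.

Every forcing term is a finite sum of bounded coefficients times products, possibly empty, of derivatives of $X^\omega$. These derivatives have orders less than $j$ and total order at most $j$. By induction and Hölder's inequality, the forcing terms have $L^p$ norm at most $C\Lambda_1^{jn(s)}$.

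Choose $\Lambda_2\in(\Lambda,\Lambda_1)$ and put $y(s)=\mathbb E|Y_s|^p$. Itô's formula and Young's inequality give
$$
y'(s)\le Cy(s)+C\Lambda_1^{jpn(s)}\quad\text{between events},\qquad y(t_l)\le\Lambda_2^p\,y(t_l-)+C\Lambda_1^{jpl}.
$$
The gaps have total length at most $T$. Therefore
$$
y(s)\le Ce^{CT}\sum_{l=0}^{n(s)}\Lambda_2^{p(n(s)-l)}\Lambda_1^{jpl}\le C'\Lambda_1^{jpn(s)}.\qquad∎
$$

### 3.2 Existence of the policy gradient

**Theorem 3.2 (Regularity).**

*(i) The map $(x,\zeta)\mapsto J(x,\zeta)$ is $C^r$ for every $r>0$ such that $r\log\Lambda<\theta_T$.*

*(ii) If $\sigma$ is bounded and $\sigma\sigma^\top$ is uniformly positive definite, then $J$ is $C^\infty$ for every value of $\Lambda$.*

In particular, the policy gradient exists when $\Lambda<e^{\theta_T}$. The objective is $C^\infty$ when $\Phi=0$ or $\Lambda=1$.

*Proof.* Fix a closed ball of pairs $(x,\zeta)$. It suffices to bound the $C^r$ norm of $\mathbb E f$ on this ball, uniformly in $t\le T$, where $f=c(t,X_t,a_t)$ or $f=g(X_t)$. Write
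$$
\mathbb Ef=\sum_{n\ge0}G_n,\qquad G_n:=\mathbb E\big[f\,\mathbf 1_{\{|N_t|=n\}}\big].
$$
Below, $k$ is an order of differentiation. Constants $C_k$ may depend on $k$. The constants $C_*,C_0\ge1$ do not, and no constant depends on $n$.

**Step 1: size of $G_n$.** The jumps are bounded and $\theta_T>0$, so all moments of $f$ are bounded on the ball. Hölder's inequality gives, for every $0<\vartheta<\theta_T$,
$$
\|G_n\|_{C^0}\le Ce^{-\vartheta n}.\tag{3.1}
$$

**Step 2: high derivatives.** Conditionally on $W$, the likelihood formula for point processes [3, Sections 7.2–7.3] gives
$$
G_n=\sum_{i_1,\dots,i_n}\int_{0<t_1<\dots<t_n<t}H^\omega\,dt_1\cdots dt_n,\qquad
H^\omega:=\mathbb E\Big[f\,e^{-\int_0^t|\lambda_s|ds}\prod_{l=1}^n\lambda^{i_l}_{t_l}\Big],\tag{3.2}
$$
where all quantities in $H^\omega$ are evaluated along $X^\omega$.

A derivative of order at most $k$ produces at most $(n+2)^k$ terms. In each term, at most $k$ factors are differentiated. By Lemma 3.1, a derivative of order $j\le k$ of any factor has $L^p$ norm at most $C_k(1+n)^{C_k}\Lambda_1^{jn}$, for each fixed $p$. An undifferentiated intensity is at most $C_*(1+n)$, and the exponential is at most one.

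The domain of integration, including the types, has volume at most $(mT)^n/n!$. Since $(1+n)^n/n!\le e^{n+1}$, we obtain
$$
\|G_n\|_{C^k}\le C_k\,C_0^n\,\Lambda_1^{kn}.\tag{3.3}
$$

**Step 3: interpolation.** On a ball, $\|G\|_{C^r}\le C\|G\|_{C^0}^{1-r/k}\|G\|_{C^k}^{r/k}$ for $0<r<k$ [8, Theorem A.5]. Hence
$$
\|G_n\|_{C^r}\le C_k\exp\Big(n\Big[-\vartheta\Big(1-\frac rk\Big)+\frac rk\log C_0+r\log\Lambda_1\Big]\Big).
$$
Choose $\vartheta$ and $\Lambda_1$ with $r\log\Lambda_1<\vartheta<\theta_T$, and then take $k$ large. The bracket is negative, so $\sum_nG_n$ converges in $C^r$. This proves (i).

**Step 4: smoothing between events.** Assume now the hypothesis of (ii). By Step 3, it is enough to prove (3.3) with $\Lambda_1$ replaced by $1$. We may take $n\ge2$.

Put $t_0=0$ and $t_{n+1}=t$. Call the gap $(t_l,t_{l+1})$ *short* if its length is less than $n^{-2}$, and *long* otherwise. Let $P_l$ be the transition operator of the diffusion over this gap, killed at rate $|\lambda|$. Let $S_lv(x)=\lambda^{i_l}v(x+\gamma_{i_l})$, with the closed-loop coefficients at time $t_l$. These operators depend on $\zeta$, and
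$$
H^\omega=P_0S_1P_1\cdots S_nP_nf .
$$
For continuous $v$, put $\|v\|=\sup_x|v(x)|/(1+|x|)^q$. For a function of $(x,\zeta)$, let $\|v\|_k$ be the largest such norm among its derivatives of order at most $k$, uniformly in $\zeta$. We have three estimates.

- **(a)** For $\|\cdot\|$, the norms of $P_l$ and $S_l$ are at most $C_*$ and $C_*n$.
- **(b)** For $\|\cdot\|_k$, the norm of $S_l$ is at most $C_kn$. That of $P_l$ is at most $C_k$ if the gap is short.
- **(c)** If the gap is long and $v$ does not depend on $\zeta$, then $\|P_lv\|_k\le C_kn^{C_k}\|v\|$.

The first two follow from the chain rule and the moment bounds for a diffusion flow.

The third is the usual elliptic smoothing estimate, and we check its dependence on $n$. Let $X$ be the state at the end of the gap. For smooth compactly supported $v$, each derivative of $P_lv$ is a finite sum of terms $\mathbb E[(\partial^\alpha v)(X)\,G]$. The Malliavin–Sobolev norms of $G$ are bounded by a power of $n$. The Malliavin derivatives of $X$ have bounded moments, uniformly in $x$, because $\sigma$ is bounded. By ellipticity, the inverse Malliavin matrix of $X$ has $L^p$ norms $O(n^2)$.

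Integration by parts [13, Proposition 2.1.4] rewrites each term as $\mathbb E[v(X)G']$, where $\|G'\|_{L^2}$ is bounded by a polynomial in these norms. The Cauchy–Schwarz inequality and approximation of $v$ give (c).

**Step 5: summing over the gaps.** Cut the product defining $H^\omega$ immediately to the right of each long gap. Let $s(\omega)$ be the number of short gaps. There are at most $n+2$ pieces, and each contains at most $1+s(\omega)$ events.

Consider a piece that ends with a long gap and contains $j$ events. By (b) and (c), it is a smooth function of $\zeta$ with values in the bounded operators for $\|\cdot\|$. Its derivatives up to order $k$ have norm at most $C_kn^{C_k}(C_kn)^j$. This bound also covers derivatives in $x$, which act only on the first piece. The last piece contains $f$ and obeys the same bound by (b).

Apply the Leibniz rule, and use (a) for the pieces that are not differentiated. Since at most $k$ pieces are differentiated, there is $A_k\ge1$ with
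$$
\|H^\omega\|_{C^k}\le C_kn^{C_k}(C_*^2n)^nA_k^{s(\omega)} .
$$
Use the first $n$ gap lengths as integration variables, and the bound $\mathbf 1_{\{t_n<t\}}\le e^{n(T-t_n)}$. This gives
$$
\int_{0<t_1<\dots<t_n<t}A_k^{s(\omega)}\,dt_1\cdots dt_n
\le A_ke^{nT}\Big(\frac1n+\frac{A_k}{n^2}\Big)^n\le A_ke^{A_k}e^{nT}n^{-n}.
$$
By (3.2), $\|G_n\|_{C^k}\le C_kC_0^n$ with $C_0$ independent of $k$. This proves (ii). ∎

### 3.3 Optimality of the threshold

**Proposition 3.3.** *Fix a bounded kernel $\phi\ge0$, a horizon with $\theta_T<\infty$, and $\Lambda>1$. There is a scalar model satisfying Assumption 2.1, with this kernel and this value of $\Lambda$, whose objective is not $C^r$ in $\zeta$ for any $r>\theta_T/\log\Lambda$.*

*Proof.* Take $N=\bar N$, $dX_t=a_t\,dN_t$, $X_0=0$ and $c=0$. Let $g$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $|\zeta|<1$, put $\pi^\zeta(x)=\zeta+\psi(x)$. Here $\psi$ is smooth, $\psi'$ has compact support, $0\le\psi'\le\Lambda-1$, and $\psi(x)=(\Lambda-1)x$ on $[-1,1]$.

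For $\zeta\le0$ the state stays nonpositive, so $J(\zeta)=0$. For $\zeta>0$, the state after $n\ge1$ events is at least $\min(1,\Lambda^{n-1}\zeta)$. Thus $J(\Lambda^{1-n})\ge\mathbb P(N_T\ge n)$ for $n\geq2$.

If $J$ is $C^r$ near zero, its Taylor polynomial there vanishes, so $J(\zeta)=O(|\zeta|^r)$. Hence $\mathbb P(N_T\ge n)=O(\Lambda^{-rn})$, which implies $\theta_T\ge r\log\Lambda$. ∎

This example exhibits one singular parameter. We next show that every parameter can be singular.

## 4 A Nowhere Differentiable Linear-Quadratic Objective

### 4.1 The model and the actors

Let $N$ be a scalar Hawkes process with constant baseline $\mu>0$ and bounded kernel $\phi\ge0$. Consider
$$
dX_t=a_t\,dN_t,\quad X_0=1,\qquad
J=\mathbb E\Big[\int_0^T(c_xX_t^2+c_aa_t^2)\,dt+\tilde cX_T^2\Big],\tag{4.1}
$$
with $\tilde c>0$ and $c_x,c_a\ge0$. This has the form of the test model in [1, Section 5], with no drift, volatility or attenuation, and with a symmetric action interval.

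Given a map $F$ with $F(0)=0$, put $\pi(x)=F(x)-x$ and $\pi^\zeta(x)=\pi(\zeta x)/\zeta$. We use two classical families of interval maps.

**Polynomial actor.** For an integer $w\ge2$, let $F$ be the polynomial defined by $F(\sin^2y)=\sin^2(wy)$. Set $I=[0,1]$ and $w_-=w_+=w$. For $w=2$ we get $\pi^\zeta(x)=3x-4\zeta x^2$.

**One-neuron actor.** For $w_1,w_2\in(\sqrt2,2]$, let $F(x)=-w_1x+(w_1+w_2)(x-1)_+$. Set $I=[-w_1,w_1^2]$, $w_-=w_1\wedge w_2$ and $w_+=w_1\vee w_2$. Then
$$
\pi^\zeta(x)=-(1+w_1)x+(w_1+w_2)(x-1/\zeta)_+ .
$$
This is one ReLU unit with a linear skip term. The triple $(w_1,w_2,\zeta)$ is a smooth coordinate system for its three weights.

In both cases, $\zeta$ ranges over a nondegenerate compact interval $U\subset(0,\infty)\cap\operatorname{int}I$. We check below that $F(I)=I$, so
$$
X_t=F^{N_t}(\zeta)/\zeta\tag{4.2}
$$
is bounded. The values of $\pi$ outside $I$ therefore do not affect $J$. We extend $\pi$ from $I$ to a smooth compactly supported function in the first case, and by constants in the second. We choose $A$ to contain all actions in its interior.

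The polynomial example satisfies Assumption 2.1. Both examples satisfy the standing assumptions of [1]. For an exponential kernel, the Markovianization in [1] is exact with one filter.

**Lemma 4.1.** *For both families, $F(I)=I$ and the following hold.*

*(E1) The iterate $F^n$ is $Cw_+^n$-Lipschitz on $U$.*

*(E2) For each $v\in(1,w_-)$ and all large $n$, every interval $B\subset U$ with $|B|\ge v^{-n}$ satisfies $F^n(B)=I$.*

*Proof.* For the polynomial, all claims follow from $F^n(\zeta)=\sin^2(w^n\arcsin\sqrt\zeta)$.

For the neuron we use the standard growth argument for tent maps. The left branch maps $[-w_1,1]$ onto $I$. The right branch maps $[1,w_1^2]$ into $I$, because $w_2(w_1-1)\le w_1$. This gives $F(I)=I$ and (E1).

Let $B\subset I$ be an interval. Unless both $B$ and $F(B)$ contain $1$, we have $|F^2(B)|\ge(w_-^2/2)|B|$, and $w_-^2/2>1$. If both contain $1$, then $F(B)\supset[-w_1,1]$, so $F^2(B)=I$. Hence, for each $\ell>0$, intervals of length at least $\ell$ cover $I$ after a bounded number of steps.

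Choose $j$ such that $v_1:=2^{-1/j}w_->v$. Choose $\ell$ such that an interval shorter than $\ell$ contains at most one breakpoint of $F^j$. The map $F^j$ multiplies the length of such an interval by at least $v_1^j$. An interval of length $v^{-n}$ therefore covers $I$ within $n\log v/\log v_1+O(1)$ steps. This is less than $n$ for large $n$. ∎

### 4.2 Wells and the exact Hölder exponent

Put $p_j=\mathbb P(N_T=j)$ and $\bar p_j=\int_0^T\mathbb P(N_t=j)\,dt$. By (4.2), $J=\sum_{j\ge0}J_j$, where
$$
J_j(\zeta)=\zeta^{-2}\Big[(\tilde cp_j+c_x\bar p_j)\,F^j(\zeta)^2+c_a\bar p_j\,\pi(F^j(\zeta))^2\Big]\ge0.\tag{4.3}
$$
For every $0<\vartheta<\theta_T$, property (E1) gives
$$
\sup_UJ_j\le Ce^{-\vartheta j},\qquad \operatorname{Lip}(J_j)\le Ce^{-\vartheta j}w_+^j.\tag{4.4}
$$
We say that an interval contains a *well of depth $D$* if it contains points $\zeta_-<\zeta_0<\zeta_+$ with $J(\zeta_\pm)\ge J(\zeta_0)+D$.

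**Lemma 4.2.** *Suppose that $\theta_T<\log w_-$, and let*
$$
r>\bar\alpha:=\frac{\theta_T}{\log w_-}\cdot\frac{\log w_+-\theta_T}{\log w_--\theta_T}.
$$
*For a sequence of lengths $\ell\to0$, every subinterval of $U$ of length $\ell$ contains a well of depth $\ell^r$. If $\inf\phi>0$, this holds for all small $\ell$.*

*Proof.* Write $\theta=\theta_T$ and $\nu_\pm=\log w_\pm$. Since $r>\bar\alpha$, we can choose $0<\tau<(\nu_--\theta)/(\nu_+-\theta)\le1$ with $r\nu_-\tau>\theta$. Then choose $\epsilon\in(0,\theta)$ such that
$$
\tau(\nu_+-\theta+\epsilon)<\nu_--\theta-2\epsilon,\qquad r(\nu_--\epsilon)\tau>\theta+\epsilon.\tag{4.5}
$$
By Lemma 2.2(iii), infinitely many $k$ satisfy $p_k\ge e^{-(\theta+\epsilon)k}$. For such a large $k$, set
$$
v=e^{\nu_--\epsilon},\qquad n=\lceil\tau k\rceil<k,\qquad \ell_k=3v^{-\tau k}.
$$

Let $B\subset U$ have length $\ell_k$. By (E2), its middle third contains a point $\zeta_0$ with $F^n(\zeta_0)=0$. Thus $J_j(\zeta_0)=0$ for all $j\ge n$. The two intervals of length $v^{-k}$ adjacent to $\zeta_0$ lie in $B$. By (E2) again, they contain points $\zeta_-<\zeta_0<\zeta_+$ with $F^k(\zeta_\pm)=1$.

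All terms of (4.3) are nonnegative, so (4.4) yields
$$
\begin{aligned}
J(\zeta_\pm)-J(\zeta_0)&\ge J_k(\zeta_\pm)-\sum_{j<n}|J_j(\zeta_\pm)-J_j(\zeta_0)|\\
&\ge c_0e^{-(\theta+\epsilon)k}-Cv^{-k}e^{(\nu_+-\theta+\epsilon)n},
\end{aligned}
$$
with $c_0>0$. By the first inequality of (4.5), the second term is negligible compared with the first. By the second inequality, the resulting depth divided by $\ell_k^r$ tends to infinity.

If $\inf\phi>0$, every large $k$ is allowed. The ratio $\ell_k/\ell_{k+1}$ is constant, so the conclusion extends to all small $\ell$. ∎

The *pointwise Hölder exponent* of $J$ at $\zeta$ is the supremum of the $r\in[0,1]$ such that $J(\zeta')-J(\zeta)=O(|\zeta'-\zeta|^r)$ as $\zeta'\to\zeta$.

**Theorem 4.3 (Nowhere differentiability).** *Consider problem (4.1) with either actor.*

*(i) If $\log w_+<\theta_T$, then $J$ is Lipschitz on $U$.*

*(ii) If $w_-=w_+=w$ and $\log w>\theta_T$, then at every $\zeta\in U$ the pointwise Hölder exponent of $J$ equals*
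$$
\alpha=\frac{\theta_T}{\log w}<1 .
$$
*In particular, $J$ is nowhere differentiable on $U$. Its local minima are dense in $U$.*

*(iii) If $\theta_T<\log2$, there is a nonempty open set of weights of the one-neuron actor on which $J$ is nowhere differentiable.*

*Proof.* Let $r\in(0,1]$ and $r\log w_+<\vartheta<\theta_T$. By (4.4),
$$
|J(\zeta')-J(\zeta)|\le C\sum_je^{-\vartheta j}\min\big(1,w_+^j|\zeta'-\zeta|\big)\le C'|\zeta'-\zeta|^r.
$$
This proves (i), the continuity of $J$, and the lower bound on the exponent in (ii).

Now suppose that $\theta_T<\log w_-$. Lemma 4.2, applied to intervals containing a given $\zeta$, shows that the exponent at $\zeta$ is at most $\bar\alpha$. In (ii) we have $\bar\alpha=\alpha$. Each well also contains a local minimum, by continuity.

For (iii), the conditions $\theta_T<\log w_-$ and $\bar\alpha<1$ define an open set of pairs $(w_1,w_2)\in(\sqrt2,2)^2$. It contains $(w,w)$ for $w$ close to $2$. On the product of this set with $\operatorname{int}U$, the partial derivative in $\zeta$ exists nowhere. ∎

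By Lemma 2.2(i), part (ii) applies to every kernel with $\inf\phi>0$, however weak, and to every horizon, however short. One only needs a polynomial actor of degree $w>e^{\theta_T}$.

**Remark 4.4 (Poisson arrivals).** Take the quadratic actor, $\tilde c=1$, $c_x=c_a=0$ and $\phi=0$. The $j$th term of (4.3) has $C^2(U)$ norm $O(4^j(\mu T)^j/j!)$. Hence, as $\mu T\to0$,
$$
J(\zeta)=p_0+16p_1(1-\zeta)^2+O((\mu T)^2)\quad\text{in }C^2(U),
$$
and $J$ is strongly convex for small $\mu T$. Since $\theta_T$ does not depend on the baseline, the Hawkes process in Theorem 4.3 can have the same mean count.

**Connection with actor learning.** Take an exponential kernel and $w_-=w_+=w$. The terms of the advantage rate in [1] that depend on the action are
$$
c_aa^2+\lambda\,J^\zeta(t,x+a,z+1),
$$
where $J^\zeta$ is the cost-to-go. By scaling, $J^\zeta(t,y,z+1)=y^2\hat J(\zeta y)$, where $\hat J$ is the series (4.3) for the remaining events. Their baseline lies between two positive constants, so their critical exponent is $\theta_{T-t}$. If $\theta_{T-t}<\log w$, the proof of Theorem 4.3 shows that these terms have no derivative in $a$ wherever $\zeta(x+a)\in U$. Thus neither side of the gradient formula [1, Theorem 4.7] is defined in this example.

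### 4.3 Controlled excitation

The singularity persists when the current action changes the intensity.

**Proposition 4.5.** *In (4.1), assume $c_x>0$ and $w_-=w_+=w$, and let*
$$
\lambda_t=\mu(X_{t-},a_t)+\int_{(0,t)}\Phi(t-s,a_t)\,dN_s .
$$
*Suppose that $\mu$ and $\Phi$ are bounded and uniformly Lipschitz in $(x,a)$, that $\inf\mu>0$, and that $\Phi(s,a)\ge\phi_0(s)\ge0$. If the critical exponent $\theta^0$ of $\phi_0$ is less than $\frac12\log w$, then $J$ is nowhere differentiable on $U$.*

*Proof.* Formula (4.2) still holds, so the costs are bounded. Write $J=J_{<n}+J_{\ge n}$, according to whether a cost is incurred while $N_t<n$ or while $N_t\ge n$.

Couple the systems with parameters $\zeta$ and $\zeta'$ by common thinning. While their histories agree and have fewer than $n$ events, (E1) shows that their states, actions and intensities differ by at most $Cnw^n|\zeta-\zeta'|$. The probability that the histories separate during this period obeys the same bound. Thus $\operatorname{Lip}(J_{<n})\le Cnw^n$.

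The remainder $J_{\ge n}$ vanishes when $F^n(\zeta)=0$. For $k\ge n$, the compensation formula gives
$$
\mathbb P(N_T>k)=\mathbb E\int_0^T\lambda_t\mathbf 1_{\{N_{t-}=k\}}\,dt\le C(1+k)\int_0^T\mathbb P(N_t=k)\,dt.
$$
The process $N$ dominates the Hawkes process with baseline $\inf\mu$ and kernel $\phi_0$. Hence, for each $\epsilon>0$, infinitely many $k$ satisfy
$$
J_{\ge n}(\zeta)\ge c_0e^{-(\theta^0+\epsilon)k}F^k(\zeta)^2\qquad\text{for all }\zeta\in U\text{ and }n\le k.
$$

Choose $v<w$ and $\epsilon$ with $\theta^0+\epsilon<\log v-\frac12\log w$. Construct $\zeta_0$ and $\zeta_\pm$ as in Lemma 4.2, with $\tau=1/2$. Every interval of length $3v^{-k/2}$ then contains a well of depth at least
$$
c_0e^{-(\theta^0+\epsilon)k}-Ckw^{k/2}v^{-k}.
$$
The ratio of depth to length tends to infinity, which excludes differentiability at every point. ∎

### 4.4 Brownian noise and time discretization

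We return to the uncontrolled intensity. Let $J_{\varepsilon,h}$ be the objective for
$$
d\tilde X_t=\varepsilon\,dW_t+\tilde a_t\,dN_t,\qquad \tilde a_t=\pi^\zeta(\tilde X_{jh})\quad\text{for }t\in(jh,(j+1)h],
$$
with $\tilde X_0=1$. The action is held over each step, as in [1, Algorithm 2]. The case $h=0$ means continuous feedback. For the polynomial actor and $\varepsilon>0$, Theorem 3.2(ii) shows that $J_{\varepsilon,0}$ is $C^\infty$.

Let $\Lambda$ be the Lipschitz constant of $x+\pi(x)$ on $\mathbb R$. When $w_-=w_+=w$, put $\eta=\log w/\log\Lambda\in(0,1]$. For the one-neuron actor, $\eta=1$.

**Theorem 4.6 (Lower bound for descent).** *In the setting of Theorem 4.3(ii), suppose that $\inf\phi>0$. Fix $\delta\in(0,1)$ and put*
$$
\ell=\big(\varepsilon^{\eta}+h^{1/\alpha}\big)^{1-\delta}.
$$
*Whenever $\ell>0$ is small enough, the following hold.*

*(i) Every subinterval of $U$ of length $\ell$ contains a local minimum of $J_{\varepsilon,h}$.*

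*(ii) Every continuous path in $U$ along which $J_{\varepsilon,h}$ does not increase stays within distance $\ell$ of its starting point.*

*(iii) The total variation of $J_{\varepsilon,h}$ on $U$ is at least $\ell^{\alpha-1+\delta}$.*

*Proof.* **Step 1: distance between the objectives.** Put $W^*=\sup_{t\le T}|W_t|$ and $R=1+N_T+W^*$. All moments of $R$ are finite, and both states are bounded by $CR$.

Let $E$ be the event that some time step contains two events. Call a time *exposed* if an event has already occurred in the same step. The exposed times have total length at most $hN_T$, and $\lambda_t\le C(1+N_T)$. By compensation, $\mathbb P(E)\le Ch$.

Outside $E$, an event applies the $\Lambda$-Lipschitz map $x+\pi^\zeta(x)$ to the state at the start of its step, up to a Brownian increment. The errors $e_j$ just after the $j$th event therefore satisfy
$$
e_{j+1}\le\Lambda(e_j+2\varepsilon W^*)+2\varepsilon W^*,\qquad e_0=0.
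$$
Hence $\sup_t|\tilde X_t-X_t|\le C\varepsilon W^*\Lambda^{N_T}$. The actions differ by the same order, except at exposed times. It follows that
$$
\sup_U|J_{\varepsilon,h}-J|\le C\,\mathbb E\Big[R^2\big(\min(1,\varepsilon\Lambda^{N_T})+h+\mathbf 1_E\big)\Big].
$$
Let $0<s<1$. We have $\min(1,y)\le y^{s\alpha\eta}$ and $s\alpha\eta\log\Lambda=s\theta_T<\theta_T$. Hölder's inequality now gives
$$
\sup_U|J_{\varepsilon,h}-J|\le C_s(\varepsilon^{s\alpha\eta}+h^s)\le2C_s\,\ell^{\,s\alpha/(1-\delta)}.\tag{4.6}
$$

**Step 2: survival of the wells.** Choose $r>\alpha$ with $r<\alpha+\delta$ and $r<\alpha/(1-\delta)$. For $s$ close to $1$, the bound (4.6) is $o(\ell^r)$. By Lemma 4.2, every interval of length $\ell$ contains a well of $J_{\varepsilon,h}$ of depth $\ell^r/2$.

The function $J_{\varepsilon,h}$ is continuous by dominated convergence, so (i) follows. A path that crosses such an interval must visit $\zeta_0$ and later one of $\zeta_\pm$, where the cost is larger. This proves (ii). Summing over $\lfloor|U|/\ell\rfloor$ disjoint intervals proves (iii). ∎

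For the one-neuron actor, there are thus at least $\varepsilon^{-1+o(1)}$ local minima when $h=0$, and at least $h^{-1/\alpha+o(1)}$ when $\varepsilon=0$. By (ii), (4.6) and the uniform continuity of $J$, the cost reduction achieved by any continuous descent in $\zeta$ tends to zero with $\varepsilon$ and $h$. This is uniform in the starting point, although $\max_UJ-\min_UJ>0$.

## 5 Numerical illustrations

We bound $\theta_T$ for the kernels and horizons of [1, Appendix A], without attenuation. All three kernels are subcritical. The bounds follow from (2.1) and involve no simulation. With $M(s)=\int_0^s\phi$, the monotonicity of $u$ gives
$$
u(t+s)\ge\exp\big(\vartheta+M(s)(u(t)-1)\big).\tag{5.1}
$$

**Single-exponential kernel.** For $\phi(s)=\kappa e^{-\beta s}$, the function $y=\log u-\vartheta$ solves $y'=\kappa(e^{\vartheta+y}-1)-\beta y$ with $y(0)=0$. It explodes at time
$$
T_c(\vartheta)=\int_0^\infty\frac{dy}{\kappa(e^{\vartheta+y}-1)-\beta y},
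$$
where $T_c=\infty$ if the denominator has a zero. By continuous dependence on $\vartheta$, the policy gradient exists for $T<T_c(\log\Lambda)$ and can fail to exist for $T>T_c(\log\Lambda)$.

In [1], $\kappa=1.25$, $\beta=1.3$ and $T=5$. For $\vartheta=1/8$, the denominator is at least $0.625y^2+0.1615$. Hence $T_c(1/8)<4.95$ and $\theta_5\le1/8$.

**Erlang kernel.** Here $\phi(s)=1.2075\,se^{-1.15s}$ and $T=5$. Take $e^\vartheta=1.99$, so that $y\ge\phi*(0.99+1.99y)$. The corresponding linear equation is
$$
(\partial_t+1.15)^2y=1.2075\,(0.99+1.99y),\qquad y(0)=y'(0)=0.
$$
Solving it and comparing gives $y(4)\ge1.1(0.87e^{1.6}-1)$, so $u(4)\ge75$.

Also $M(s)\ge0.4s^2$ on $[0,1/2]$. By (5.1), for each $j\ge0$, a step of length $4^{-j}/2$ takes the bound $u-1\ge74\cdot32^j$ to $u-1\ge74\cdot32^{j+1}$. Thus $u(14/3)=\infty$ and $\theta_5\le\log1.99$.

**Power-law kernel.** Here $M(s)=0.99\,[1-(0.12/(s+0.12))^{0.8}]$ and $T=8$. By concavity, $M(s)\ge0.8s$ on $[0,1]$. For $e^\vartheta=1.2$, six unit steps in (5.1) give the lower bounds
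$$
1.40,\quad1.65,\quad2.01,\quad2.69,\quad4.6,\quad21.
$$
For each $j\ge1$, a step of length $2^{-j}$ then takes $u\ge4^{j+1}$ to $u\ge4^{j+2}$. Thus $u(7)=\infty$ and $\theta_8\le\log1.2$.

| Kernel | Horizon | Critical expansion $e^{\theta_T}$ | Hölder exponent for $w=2$ |
|---|---|---|---|
| Single exponential | 5 | below 1.14 | below 0.19 |
| Erlang | 5 | at most 1.99 | below 1 |
| Power law | 8 | at most 1.2 | below 0.27 |

**Conclusion across the kernels.** In all three cases $\theta_T<\log2$, so Theorem 4.3 applies to both the quadratic and the one-neuron actor. This does not contradict the experiments of [1], which have drift, noise and a time step of fixed size. It shows that their policy gradient theorem cannot extend to all smooth actors under the standing assumptions alone. Existence of the gradient is guaranteed by uniform ellipticity or by $\Lambda<e^{\theta_T}$, and the constant $e^{\theta_T}$ cannot be increased. We have not treated the boundary case $r\log\Lambda=\theta_T$.

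## References

[1] T. R. Bielecki, T. Mastrolia and H. Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.

[2] Z. Cheng, X. Guo and Y. Zhang. Deterministic policy gradient for reinforcement learning with continuous time and state. arXiv:2509.23711.

[3] D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, Vol. I, 2nd ed. Springer, 2003.

[4] N. G. de Bruijn and P. Erdős. Some linear and some quadratic recursion formulas II. *Indag. Math.* 14, 1952.

[5] M. Hairer, M. Hutzenthaler and A. Jentzen. Loss of regularity for Kolmogorov equations. *Ann. Probab.* 43, 2015.

[6] G. H. Hardy. Weierstrass's non-differentiable function. *Trans. Amer. Math. Soc.* 17, 1916.

[7] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11, 1974.

[8] L. Hörmander. The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62, 1976.

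[9] J. L. Kaplan, J. Mallet-Paret and J. A. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory Dynam. Systems* 4, 1984.

[10] M. Khabou and M. Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294, 2025.

[11] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

[12] J. Li, C. Wang and F. Xi. Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions. arXiv:2612.34616, 2026.

[13] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[14] T. Wang, S. Herbert and S. Gao. Fractal landscapes in policy optimization. *Advances in Neural Information Processing Systems* 36, 2023.

## Appendix A. Exponential rate of the event count

We complete the proof of Lemma 2.2(iii), assuming $\inf\phi>0$. Let $\chi_k>0$ be the expected number of clusters with exactly $k$ points in $[0,T]$. It is obtained by integrating over ordered times $t_1<\dots<t_k$ and summing over rooted trees in which parents precede their children. The weight of a tree is
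$$
\bar\mu\prod_{\text{edges }i\to j}\phi(t_j-t_i)\prod_{i=1}^k\exp\Big(-\int_0^{T-t_i}\phi(s)\,ds\Big).
$$

Given trees of sizes $k$ and $l$, make the later root a child of the earlier root. This preserves all times and multiplies the product of the weights by at least $\inf\phi/\bar\mu$. The original pair is recovered by choosing an edge to cut and ordering the two pieces, so each new tree has at most $2(k+l)$ preimages. Therefore
$$
\chi_{k+l}\ge\frac{\inf\phi}{2\bar\mu(k+l)}\,\chi_k\chi_l .
$$

We use the following theorem of de Bruijn and Erdős [4]. If $y_{k+l}\le y_k+y_l+\psi(k+l)$, where $\psi\ge0$ is nondecreasing and $\sum_k\psi(k)/k^2<\infty$, then $y_k/k$ converges in $[-\infty,\infty)$. Applied to $y_k=-\log\chi_k$ and $\psi(k)=C+\log k$, it shows that $k^{-1}\log\chi_k$ converges.

The count $\bar N_T$ is compound Poisson, so
$$
\mathbb E\,e^{\vartheta\bar N_T}=\exp\sum_{k\ge1}\chi_k(e^{\vartheta k}-1).
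$$
Hence the limit equals $-\theta_T$. Finally, the event that there is exactly one cluster gives $\mathbb P(\bar N_T=k)\ge e^{-\bar\mu T}\chi_k$. Together with the upper limit already known, this proves that $k^{-1}\log\mathbb P(\bar N_T=k)\to-\theta_T$. ∎
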